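# A Short Proof of the Quantization Theorem for Least Absolute Error Regression over Closed Skeletonizable Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sidiropoulos and Bro showed how least absolute error regression under a constraint on the signs of successive differences reduces to a finite problem: some optimal fit uses only values that occur in the data. This paper proves the reduction in one paragraph for every nonempty closed constraint set of this kind. The proof moves all samples at once by half their distance to the set of data values. It needs no segmentation, medians, case analysis, or induction. Closedness is missing from the original statement, which is false without it, and it is necessary if the conclusion is to hold for every input. For the one nonclosed family treated by Sidiropoulos and Bro, sequences with a prescribed number of peaks, the reduction is proved whenever an optimal fit exists.**

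***Index Terms*—Least absolute error, nonlinear filtering, oligomodal regression, order constraints, quantization, sign skeleton.**

## I. INTRODUCTION

Let $\mathbf y=\{y(n)\}_{n=1}^N\in\mathbb R^N$ be an observed signal, and let $\Phi\subseteq\mathbb R^N$ be a set of admissible signals. Least absolute error (LAE) regression is the problem

$$
\begin{aligned}
&\text{minimize: } d(\mathbf y-\mathbf x)=\sum_{n=1}^N|y(n)-x(n)|\\
&\text{subject to: } \mathbf x\in\Phi .
\end{aligned}\tag{1}
$$

By a *solution* we mean a global minimizer. As in [1], [2], the *sign skeleton* of $\mathbf x$ is the sequence

$$
s_{\mathbf x}(n)=\operatorname{sgn}\bigl(x(n+1)-x(n)\bigr)\in\{-1,0,1\},\qquad 1\le n<N .
$$

*Definition 1 ([1]):* The set $\Phi$ is *skeletonizable* if $\mathbf x\in\Phi$ and $s_{\mathbf z}=s_{\mathbf x}$ imply $\mathbf z\in\Phi$.

Write $\mathcal A=\{y(1),\dots,y(N)\}$ for the set of data values. The main result of Sidiropoulos and Bro [1, Lemma 2 and Corollary 1] asserts that, for skeletonizable $\Phi$, problem (1) shares a solution with the finite problem

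$$
\begin{aligned}
&\text{minimize: } d(\mathbf y-\mathbf x)\\
&\text{subject to: } \mathbf x\in\Phi\cap\mathcal A^N .
\end{aligned}\tag{2}
$$

This is what allows them to solve several nonconvex filtering problems by dynamic programming.

The assertion needs a correction: as printed, it can fail even when (1) has a solution (Example 1). We prove it for nonempty closed $\Phi$. These are exactly the skeletonizable sets for which it holds for all $\mathbf y$, so the added hypothesis loses nothing. None of the proofs below relies on a cited result.

### A. Previous Approaches

Earlier arguments for this result and its close relatives include the following.

- *Constant pieces and medians:* Extending a lemma of Restrepo and Bovik [2], Sidiropoulos and Bro [1] show that the level of each constant piece of a solution is a median of the data on that piece. They then choose the medians in $\mathcal A$. A complete proof along these lines must also show that this choice can be made without leaving $\Phi$.
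- *Moving one piece at a time:* Alliney [3] proved the analogous theorem for total variation regularization by convex analysis. Storath, Weinmann, and Unser [4, Theorem 1] gave a direct proof, with three cases and an induction on the number of pieces whose level is outside $\mathcal A$.
- *Vertices and level sets:* For a single partial order the result is well known, and Stout [5] builds algorithms on it. It can be derived from the description of the vertices of marked order polyhedra [6], or from an analysis of superlevel sets as in [7].

The shortest earlier argument that we know is the folklore version of the vertex argument. One takes an extremal solution, selects a level outside $\mathcal A$, and shifts that level in both directions. The step is chosen small enough to avoid every other level and every data value.

Our proof keeps the standard idea of perturbing an extremal solution in both directions. The simplification is that one explicit formula supplies a perturbation valid for every $\mathbf x$, so no level has to be isolated and no step size has to be chosen. The formula has a precedent for two levels: $q\pm\min(q,1-q)$ is used to find the extreme points of the increasing functions with values in $[0,1]$ (see [8, Ch. 2], cited from memory). We have not seen it applied to the regression problem.

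### B. Organization

Section II contains the theorem and its entire proof. Section III explains why closedness is needed and what remains true without it. Section IV treats oligomodal regression, and Section V concludes.

## II. THE QUANTIZATION THEOREM

*Theorem 1:* Let $\Phi$ be skeletonizable, nonempty, and closed. For every $\mathbf y\in\mathbb R^N$, problem (1) has a solution in $\mathcal A^N$.

*Proof:* The cost is continuous with bounded sublevel sets, so the solutions of (1) form a nonempty compact set. Choose a solution $\mathbf x$ for which $\sum_n x(n)$ is largest, and put

$$
h(n)=\tfrac12\operatorname{dist}\bigl(x(n),\mathcal A\bigr).
$$

Distance to a set is 1-Lipschitz, so both maps $t\mapsto t\pm\frac12\operatorname{dist}(t,\mathcal A)$ are strictly increasing. Hence $\mathbf x\pm\mathbf h$ have the same skeleton as $\mathbf x$ and lie in $\Phi$. Since $0\le h(n)\le|y(n)-x(n)|$, and $|a-b|+|a+b|=2|a|$ whenever $|b|\le|a|$, we have

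$$
d\bigl(\mathbf y-(\mathbf x+\mathbf h)\bigr)+d\bigl(\mathbf y-(\mathbf x-\mathbf h)\bigr)=2\,d(\mathbf y-\mathbf x).\tag{3}
$$

Neither term on the left is below the minimum $d(\mathbf y-\mathbf x)$, so $\mathbf x+\mathbf h$ is also a solution. The choice of $\mathbf x$ now forces $\mathbf h=\mathbf 0$, that is, $\mathbf x\in\mathcal A^N$. ∎

The remaining assertions of [1, Corollary 1] follow at once.

*Corollary 1:* Under the hypotheses of Theorem 1, problems (1) and (2) have a common solution and the same minimum, and every solution of (2) solves (1).

*Proof:* The feasible set of (2) is a subset of $\Phi$ that contains a solution of (1). ∎

Theorem 1 covers the locally monotonic, piecewise monotonic, and runlength constrained sets of [1], as well as the set of unimodal sequences. Each contains the constant signals and is a finite union of sets defined by weak inequalities between neighboring samples. Each is therefore nonempty, closed, and skeletonizable.

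*Remark 1:* Let $T_\pm:\mathbb R^N\to\mathbb R^N$ apply $t\mapsto t\pm\frac12\operatorname{dist}(t,\mathcal A)$ to every coordinate. Skeletonizability was used only to ensure that $T_\pm(\Phi)\subseteq\Phi$. The proof therefore applies to any nonempty closed set that $T_+$ and $T_-$ map into itself.

*Remark 2:* The same proof works for the cost

$$
\sum_{n=1}^N w_n|y(n)-x(n)|+\lambda\sum_{n=1}^{N-1}|x(n+1)-x(n)|,\qquad w_n>0,\quad\lambda\ge0 .
$$

Indeed, $|h(n+1)-h(n)|\le|x(n+1)-x(n)|$, so the identity behind (3) applies to the new terms too. Taking $\Phi=\mathbb R^N$ gives the total variation theorem of [3] and [4, Theorem 1] for positive weights.

## III. THE ROLE OF CLOSEDNESS

### A. Necessity

*Proposition 1:* A skeletonizable set $\Phi$ satisfies the conclusion of Theorem 1 for every $\mathbf y$ if and only if it is nonempty and closed.

*Proof:* Sufficiency is Theorem 1. Conversely, the existence of a solution makes $\Phi$ nonempty. If $\mathbf y$ lies in the closure $\overline\Phi$, the infimum in (1) is zero. A solution must then equal $\mathbf y$, so $\mathbf y\in\Phi$. ∎

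Assuming only that (1) has a solution does not repair the printed statement.

*Example 1:* Take

$$
\mathbf y=(0,0,1,1),\qquad \Phi=\{\mathbf x: x(1)<x(2)=x(3)<x(4)\}.
$$

This set is skeletonizable. Every feasible $\mathbf x$ has cost at least $|x(2)|+|1-x(2)|\ge1$, and $(0,\frac12,\frac12,1)$ has cost exactly 1. Thus (1) has a solution. However, every feasible signal takes three distinct values, whereas $\mathcal A=\{0,1\}$, so (2) is infeasible. Replacing the middle level by either data median, as in the proof of [1, Lemma 2], violates the constraint.

### B. Arbitrary Skeletonizable Sets

Without closedness, a finite problem still gives the optimal value.

*Corollary 2:* For every nonempty skeletonizable $\Phi$ and every $\mathbf y$,

$$
\inf_{\mathbf x\in\Phi}d(\mathbf y-\mathbf x)=\min_{\mathbf x\in\overline\Phi\cap\mathcal A^N}d(\mathbf y-\mathbf x).
$$

In particular, (1) and (2) share a solution exactly when some minimizer on the right belongs to $\Phi$.

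*Proof:* The maps $T_\pm$ are continuous and send $\Phi$ into itself, so they send $\overline\Phi$ into itself. Apply Remark 1 to $\overline\Phi$. By continuity, the cost has the same infimum over $\Phi$ and $\overline\Phi$. ∎

## IV. OLIGOMODAL LAE REGRESSION

A *run* of $\mathbf x$ is a maximal interval of indices on which $\mathbf x$ is constant. A *peak* is a run with no higher adjacent run; it may touch either end of the signal. A *valley* is a run lying between two higher adjacent runs. Oligomodal regression [1, Sec. VII] uses the set $\Phi_P$ of signals with exactly $P$ peaks.

If $P\ge2$ and $\mathbf x\in\Phi_P$, then $\varepsilon\mathbf x\in\Phi_P$ for all $\varepsilon>0$, but $\mathbf 0\notin\Phi_P$. In that case $\Phi_P$ is not closed, and (1) has no solution for $\mathbf y=\mathbf 0$. For this family, nonexistence is the only obstruction.

*Proposition 2:* If (1) has a solution for $\Phi=\Phi_P$, then it has a solution in $\mathcal A^N$.

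*Proof:* Let $\mathbf x$ be a solution, and suppose that one of its peaks has level $v\notin\mathcal A$. If $y(n)>v$ at some index $n$ of the peak, raise that one sample slightly. Otherwise $y(n)<v$ throughout the peak, and we lower the whole peak slightly. Either change keeps the number of peaks and reduces the cost, which is impossible. The argument with directions reversed applies to a valley. Lowering one sample of a valley creates no peak, since each resulting part of the valley has a higher neighbor. Thus all peak and valley levels belong to $\mathcal A$.

Let $K$ consist of the signals $\mathbf z$ that agree with $\mathbf x$ on its peaks and valleys and satisfy $s_{\mathbf z}(n)\in\{0,s_{\mathbf x}(n)\}$ for all $n$. This set is closed and contains $\mathbf x$. Each $\mathbf z\in K$ passes through the same alternating peak and valley levels as $\mathbf x$. Between these levels and at the two ends, it is weakly monotone in the same direction as $\mathbf x$. Hence $K\subseteq\Phi_P$.

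The maps $T_\pm$ preserve skeletons and leave coordinates in $\mathcal A$ unchanged, so they send $K$ into itself. By Remark 1, the cost has a minimizer over $K$ that lies in $\mathcal A^N$. Since $\mathbf x\in K\subseteq\Phi_P$, this minimizer solves (1). ∎

## V. CONCLUSION

Moving every sample up, or every sample down, by half its distance to the data values preserves the sign skeleton, and the two moves change the absolute error by opposite amounts. A solution with largest coordinate sum must therefore use only data values. This proves the quantization theorem of [1] for all nonempty closed skeletonizable sets, which are exactly the skeletonizable sets for which it holds for every input.

## REFERENCES

[1] N. D. Sidiropoulos and R. Bro, "Mathematical programming algorithms for regression-based nonlinear filtering in $\mathbb R^N$," *IEEE Trans. Signal Processing*, vol. 47, pp. 771–782, Mar. 1999.

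[2] A. Restrepo and A. C. Bovik, "Locally monotonic regression," *IEEE Trans. Signal Processing*, vol. 41, pp. 2796–2810, Sept. 1993.

[3] S. Alliney, "A property of the minimum vectors of a regularizing functional defined by means of the absolute norm," *IEEE Trans. Signal Processing*, vol. 45, pp. 913–917, Apr. 1997.

[4] M. Storath, A. Weinmann, and M. Unser, "Exact algorithms for $L^1$-TV regularization of real-valued or circle-valued signals," *SIAM J. Sci. Comput.*, vol. 38, 2016; arXiv:1504.00499.

[5] Q. F. Stout, "Isotonic regression via partitioning," *Algorithmica*, vol. 66, pp. 93–112, 2013.

[6] C. Pegel, "The face structure and geometry of marked order polyhedra," arXiv:1610.01393, 2016.

[7] A. I. Jordan, A. Mühlemann, and J. F. Ziegel, "Optimal solutions to the isotonic regression problem," arXiv:1904.04761, 2019.

[8] T. Börgers, *An Introduction to the Theory of Mechanism Design*. New York: Oxford Univ. Press, 2015.
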